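# Split Augmentation vs. Equivariant Networks: A Minimax Theory of Generalization for Dynamics Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Physical dynamics are often nearly symmetric. Known generalization bounds then offer a choice: ignore the symmetry and pay the full complexity of the model, or impose it and pay a bias linear in the symmetry defect. We show that one can do better by splitting the loss and augmenting only one part. This gives a bound for non-stationary, non-mixing time series. For every totally bounded loss class, every compact group and every invariant reference law, the best splitting attains the minimax generalization error up to one logarithm. For smooth forecasters we find the exact minimax excess risk. Data augmentation, equivariant networks and approximately equivariant networks can all miss it by a power of the sample size.

## 1. Introduction

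Symmetry can enter a forecaster through the data, by augmentation, or through the architecture, by equivariance. Real systems break their symmetries slightly, which motivates approximately equivariant models (Finzi et al., 2021; Wang et al., 2022b).

We study forecasting from $N$ independent trajectories with arbitrary dependence in time. Building on Kuznetsov & Mohri (2020) and Chen et al. (2020), Wang, Walters & Yu (2022a) stated an excess risk bound for this problem and used it to compare the three approaches. Their comparison involves upper bounds only, and they left lower bounds open.

Later work gives convergence rates under exact invariance (Chen et al., 2023; Tahmasebi & Jegelka, 2023), adapts to an unknown symmetry in regression (Christie & Aston, 2024), and studies augmentation by subsets of a group (Tahmasebi et al., 2026). For approximate symmetry, the closest results are the Wasserstein bias bound of Chen et al. (2020) and the trade-off of Petrache & Trivedi (2023), which tunes a uniform tolerance on the equivariance error. Shao et al. (2022) show that augmentation can be suboptimal for binary PAC learning, in a different model of invariance. For non-stationary data, Brock & Nagler (2026a,b) prove fast rates under mixing and curvature assumptions, without symmetry. To our knowledge, the optimal dependence on a Wasserstein symmetry defect was not known.

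In this work we determine that dependence. Our contributions are:

- We correct the main theorem of Wang et al. (2022a) and strengthen it. The minimum of the bounds with and without augmentation is replaced by their infimal convolution (Theorem 3.2).
- We prove that the new bound is optimal up to one logarithm, class by class and group by group (Theorem 3.3).
- For smooth forecasters we find the exact minimax rate and the exact, slower rates of the three classical approaches. The minimax rate is attainable up to an additive $(\log N)/\sqrt N$ without knowing the group or the defect (Section 3.3).

## 2. Background

### 2.1 Learning from Time Series

We observe $N$ i.i.d. series $(Z_1^{(i)},\dots,Z_T^{(i)})$. The sample $Z_t$ consists of an input and a target. It lies in a compact metric space $\mathcal Z$ and has law $P_t$. Nothing is assumed about dependence within a series.

A series is *at rest* if $Z_1=\dots=Z_{T+1}$. This is a deterministic system with a random parameter, whose input and target are two observables.

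Hypothesis $\theta\in\Theta$ has loss $L_\theta:\mathcal Z\to[-M,M]$. Its risk and excess risk are
$$R(\theta)=P_{T+1}L_\theta,\qquad \mathcal E(\theta)=R(\theta)-\inf_{\Theta}R .$$
For a probability vector $q$, put
$$\hat P=\frac1N\sum_{i,t}q_t\delta_{Z_t^{(i)}},\qquad P=\sum_tq_tP_t,\qquad \mathrm{disc}_T(q)=\sup_\theta|PL_\theta-R(\theta)| .$$
We measure the complexity of a family $a=(a_\theta)$ by
$$\mathrm{Dev}_N(a)=\mathbb E\sup_\theta|(\hat P-P)a_\theta| .$$
This is within a factor two of the centered Rademacher complexity with one sign per series. We write $\mathrm{Dev}^Q_N$ for the same quantity with $N$ i.i.d. points from a law $Q$.

As usual, suprema are assumed measurable. Extrema are assumed attained, since otherwise an arbitrarily small slack suffices.

Theorem 3.2 of Wang et al. (2022a) bounds the excess risk of empirical risk minimization (ERM), with probability $1-\delta$, by
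$$2\,\mathrm{disc}_T(q)+6M\sqrt{4\pi\log T}\,\mathcal R_T^{sq}+\sqrt{\tfrac{2\log(2/\delta)}N}+\|q\|_2\Big(M\sqrt{8\log\tfrac1\delta}+1\Big).\tag{1}$$
Here $\mathcal R_T^{sq}=\mathbb E_\sigma\sup_\theta\frac1N\sum_{i,t}\sigma_tq_tL_\theta(Z_t^{(i)})$ with random signs $\sigma_t$, and we read their undefined second confidence parameter as $\delta$.

**Remark 2.1.** Bound (1) fails as printed. For series at rest and uniform $q$, it tends to $\sqrt{2\log(2/\delta)/N}$ as $T\to\infty$, however rich the class is. Appendix A.5 gives a counterexample. We do not use (1).

### 2.2 Exact and Approximate Symmetry

Let a compact group $G$ act continuously on $\mathcal Z$ by isometries. With $dg$ the Haar probability measure, set $v^G(z)=\int v(gz)\,dg$ and $P^Gv=Pv^G$.

**Definition 2.2 (Symmetry Defect).** With $\mathcal W$ the 1-Wasserstein distance,
$$\varepsilon_G(P)=\mathcal W(P,P^G)=\sup_{\mathrm{Lip}(v)\le1}P(v-v^G).$$

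By convexity, $\varepsilon_G(P)\le\sum_tq_t\int\mathcal W(P_t,gP_t)\,dg$, an average of the quantities used by Wang et al. Only the time-averaged law needs to be nearly symmetric.

## 3. Split Augmentation vs. Augmentation and Equivariant Nets

We define the estimators, state the general bound and its converse, and then compute the rates for smooth forecasters.

### 3.1 Risk Minimizers

- **ERM** minimizes $\hat PL_\theta$.
- **Data augmentation** minimizes $\hat PL_\theta^G$, using only the augmented sample.
- **The approximately equivariant estimator** minimizes $\hat PL_\theta$ among forecasters with $\sup_{x,g}\|f_\theta(gx)-gf_\theta(x)\|\le\eta$. The **equivariant estimator** is the case $\eta=0$.
- **Split augmentation** uses a *splitting* $S$, which consists of a group $G$ and a decomposition
$$L_\theta=u_\theta+v_\theta+r_\theta$$
with $v_\theta$ Lipschitz. It keeps $u$, augments $v$ and discards $r$:
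$$\hat\theta_S\in\arg\min_\theta\hat Pa_\theta,\qquad a_\theta=u_\theta+v_\theta^G .$$

The residual pathways of Finzi et al. (2021) split the *model* into an equivariant and a free part. Here the model class is unchanged, and the split concerns how its risk is estimated.

### 3.2 A Near-Optimal Generalization Bound for Forecasting

**Definition 3.1 (Cost of a Splitting).**
$$B_N(S)=\mathrm{Dev}_N(u+v^G)+\sup_\theta\big\{\varepsilon_G(P)\,\mathrm{Lip}(v_\theta)+P|r_\theta|\big\}.$$

**Theorem 3.2.** *The following hold for every law of the series.*

*(a) For every splitting, $\mathbb E\,\mathcal E(\hat\theta_S)\le2\,\mathrm{disc}_T(q)+2B_N(S)$. If $|a_\theta|\le M$, then with probability at least $1-\delta$,*
$$\mathcal E(\hat\theta_S)\le2\,\mathrm{disc}_T(q)+2B_N(S)+M\sqrt{\frac{8\log(1/\delta)}N}.$$

*(b) Let $N$ be even, and let $\mathcal S$ be a finite list of splittings with $|a_\theta|\le M$, possibly with different groups. There is an estimator that needs no knowledge of the costs and satisfies, with probability at least $1-\delta$,*
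$$\mathcal E(\hat\theta)\le2\,\mathrm{disc}_T(q)+6\min_{S\in\mathcal S}B_{N/2}(S)+20M\sqrt{\frac{\log(4|\mathcal S|^2/\delta)}N}.$$

The proof is in Appendix A.1. Taking $u=L$ gives a valid replacement for (1), without the factor $\sqrt{\log T}$ or the term in $\|q\|_2$, which does not decay with $N$. Taking $v=L$ gives an augmentation bound like that of Chen et al. (2020). These two endpoints are standard, and the gain lies between them.

Our main result says that no other use of approximate symmetry does substantially better. Fix a $G$-invariant law $Q$ and numbers $\Lambda\ge2$ and $\varepsilon\ge0$. Let $\mathcal M$ contain all laws of series with
$$P_{T+1}=P,\qquad P\le\Lambda Q,\qquad \varepsilon_G(P)\le\varepsilon .$$
Define, in analogy with Peetre's $K$-functional,
$$\Gamma_N=\inf_{L=u+v+r}\Big[\mathrm{Dev}^Q_N(u+v^G)+\sup_\theta\big\{\varepsilon\,\mathrm{Lip}(v_\theta)+Q|r_\theta|\big\}\Big].$$

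**Theorem 3.3 (Optimality for Every Class).** *Let $\{L_\theta\}$ be totally bounded in $L^1(Q)$.*

*(a) With the infimum over all estimators $\hat R$ of the risk function,*
$$\frac{\Gamma_N}{128\log_2(128M/\Gamma_N)}\le\inf_{\hat R}\sup_{\mathcal M}\mathbb E\sup_\theta|\hat R(\theta)-R(\theta)|\le4\Lambda\Gamma_N .$$

*(b) Suppose all hypotheses have the same risk under $Q$. Subtract one fixed $L_{\theta_0}$ from every loss, which leaves $\mathcal E$ unchanged, and compute $M$ and $\Gamma_N$ for the resulting class. Then, over all $\Theta$-valued estimators,*
$$\frac{\Gamma_N}{128\log_2(128M/\Gamma_N)}\le\inf_{\hat\theta}\sup_{\mathcal M}\mathbb E\,\mathcal E(\hat\theta)\le8\Lambda\Gamma_N .$$

*Split augmentation gives both upper bounds.*

The proof is in Appendix A.2. Total boundedness is automatic for uniformly Lipschitz losses. The condition in (b) holds in two natural cases:

- any class of $[-1,1]$-valued forecasters with absolute loss, when under $Q$ the target is an independent fair sign;
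- any class of unit-vector forecasters with squared loss, when under $Q$ the target is an independent uniform direction.

For a single linear functional over a convex model, near-optimality of affine estimators is classical (Donoho, 1994; Juditsky & Nemirovski, 2009). Theorem 3.3 treats a whole class of functionals at once, with no dependence on their number.

### 3.3 Effect of Symmetry on Smooth Forecasters

Let $\mathbb B$ be the unit ball of $\mathbb R^D$, and give $\mathcal Z=\mathbb B\times\{\pm1\}$ the metric $|x-x'|+\mathbf 1\{y\ne y'\}$. The vector $x$ holds all real coordinates of a sample. The sign $y$ is a binary target, which a loss may ignore. A closed group $G\subseteq O(D)$ acts on $x$.

Let $K_G(h)$ be the least number of orbits whose $h$-neighborhoods cover $\mathbb B$. We assume $K_G(h)\asymp h^{-d}$ for $h\le1$.

For $s>1$ and $m=\lceil s\rceil-1$, define, with Euclidean tensor norms on $\mathbb R^D$,
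$$|f|_s=\sum_{k=1}^m\|\nabla^kf\|_\infty+\sup_{x\neq x'}\frac{|\nabla^mf(x)-\nabla^mf(x')|}{|x-x'|^{s-m}},\qquad \|f\|_s=\|f\|_\infty+|f|_s .$$
A loss is *$s$-smooth* if each $L_\theta(\cdot,y)$ extends to $\mathbb R^D$ with norm at most $2$. Our *reference class* is $\mathcal F=\{f:\|f\|_s\le1\}$, with the absolute loss $|y-f(x)|=1-yf(x)$.

Throughout, $1<s<D/2$, $s\ne d/2$, $N\ge2$ and $\Delta,\varepsilon\in[0,1]$. Implied constants depend only on $D$, $s$ and $G$. Put
$$\rho_N=N^{-\min\{s/d,\,1/2\}},\qquad\beta_N(\varepsilon)=\min\Big\{N^{-s/D},\ \varepsilon\,(1+N\varepsilon^2)^{-\frac{s-1}{D-2}}\Big\}.$$

**Theorem 3.4 (Exact Rate).** *Every $s$-smooth loss has an explicit splitting with $B_N(S)\lesssim\rho_N+\beta_N(\varepsilon)$ whenever $\varepsilon_G(P)\le\varepsilon$. For the reference class and $\mathcal F$-valued estimators,*
$$\inf_{\hat f}\ \sup_{\mathrm{disc}_T(q)\le\Delta,\ \varepsilon_G(P)\le\varepsilon}\mathbb E\,\mathcal E(\hat f)\ \asymp\ \Delta+\rho_N+\beta_N(\varepsilon).$$

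No density bound is needed here. The splitting keeps the low frequencies of the loss and augments the high ones. The term $\rho_N$ is the familiar rate under exact invariance (cf. Tahmasebi & Jegelka, 2023). The new term is $\beta_N$, which shows that the price of imperfect symmetry is sublinear in $\varepsilon$ once $\varepsilon\gg N^{-1/2}$.

In the next two corollaries, $G$ is nontrivial, the class is $\mathcal F$, and the worst case is over $\mathrm{disc}_T(q)=0$ and $\varepsilon_G(P)\le\varepsilon$.

**Corollary 3.5 (Augmentation and Equivariant Networks).** *Both have worst-case expected excess risk of order $\rho_N+\varepsilon$.*

**Corollary 3.6 (Approximate Equivariance).** *With the best deterministic tolerance $\eta$, including the unconstrained choice, the worst-case expected excess risk has order $\rho_N+\min\{\varepsilon,N^{-s/D}\}$.*

All these methods are therefore polynomially suboptimal when $\varepsilon=N^{-c}$ with $1/D<c<1/2$ and $\rho_N\lesssim\beta_N(\varepsilon)$.

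For example, let $SO(3)$ rotate a position and a velocity, so that $D=6$. Then $d=3$, because every orbit meets a fixed three-dimensional subspace, and the Gram matrix is a Lipschitz invariant with three-dimensional range. For $s=2$ and $\varepsilon=N^{-1/3}$ the rates are:

| Method | Worst-case excess risk |
|---|---|
| ERM | $N^{-1/3}$ |
| Data augmentation | $N^{-1/3}$ |
| Equivariant | $N^{-1/3}$ |
| Approximately equivariant, best $\eta$ | $N^{-1/3}$ |
| Split augmentation (minimax) | $N^{-5/12}$ |

**Corollary 3.7 (Unknown Symmetry).** *For an $s$-smooth loss and even $N$, there is an estimator that is given neither a group nor a defect and has the following guarantee. With probability at least $1-\delta$, for every $G$ and $\varepsilon$ as above with $\varepsilon_G(P)\le\varepsilon$,*
$$\mathcal E(\hat\theta)\le2\,\mathrm{disc}_T(q)+C\Big(\rho_N+\beta_N(\varepsilon)+\frac{\log N+\sqrt{\log(1/\delta)}}{\sqrt N}\Big).$$

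The proofs are in Appendices A.3–A.6.

## 4. Conclusion

Augmenting a suitable part of the loss is a nearly optimal way to use approximate symmetry, for every class. For the smooth reference class it is optimal up to constants. On that class, augmentation and equivariance have the same rate, and a uniform tolerance on the equivariance error does not close the gap.

The results have limits. Theorem 3.3 leaves a logarithmic gap, and its splitting depends on the reference law. The excess risk lower bounds concern estimators with values in the class and losses without curvature, so they do not rule out fast rates for strongly convex losses. We keep the discrepancy term unchanged and do not address computation.

## A. Appendix

### A.1 Proof of Theorem 3.2

If $\hat\theta$ minimizes a function $\hat R$ on $\Theta$, then
$$\mathcal E(\hat\theta)\le2\,\mathrm{disc}_T(q)+2\sup_\theta|\hat R(\theta)-PL_\theta|.\tag{2}$$

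**(a)** Let $U_S=\sup_\theta|\hat Pa_\theta-PL_\theta|$. Since $L_\theta-a_\theta=v_\theta-v_\theta^G+r_\theta$,
$$\mathbb EU_S\le B_N(S).\tag{3}$$
If $|a_\theta|\le M$, replacing one series changes $U_S$ by at most $2M/N$. McDiarmid's inequality gives $U_S\le B_N(S)+M\sqrt{2\log(1/\delta)/N}$ with probability at least $1-\delta$. Now apply (2).

**(b)** We use minimum distance selection (Yatracos, 1985; Devroye & Lugosi, 2001). Compute $\hat R_S(\theta)=\hat Pa_\theta$ on the first $N/2$ series, with error $U_S$ as above. Compute the weighted empirical risk $\tilde R$ on the other half.

For each pair $S,S'$, choose a maximizer of $|\hat R_S-\hat R_{S'}|$. Let $\Theta'$ be the set of these at most $|\mathcal S|^2$ points. Choose $\hat S$ to minimize $\max_{\Theta'}|\hat R_S-\tilde R|$, and output a minimizer of $\hat R_{\hat S}$.

Put $\zeta=\max_{\theta\in\Theta'}|\tilde R(\theta)-PL_\theta|$. For every $S$,
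$$U_{\hat S}\le U_S+\max_{\Theta'}|\hat R_{\hat S}-\hat R_S|\le U_S+2\max_{\Theta'}|\hat R_S-\tilde R|\le3U_S+2\zeta .$$
Let $b=2M\sqrt{\log(4|\mathcal S|^2/\delta)/N}$. Conditionally on the first half, Hoeffding's inequality gives $\zeta\le b$ with probability at least $1-\delta/2$. For the splitting of least cost, McDiarmid's inequality gives $U_S\le B_{N/2}(S)+b$ with probability at least $1-\delta/2$. Apply (2). ∎

### A.2 Proof of Theorem 3.3

For the lower bounds, duality turns $\Gamma_N$ into a prior on $\mathcal M$. We then repeatedly replace the prior by the law of its posterior mean. The signal disappears after logarithmically many rounds, and the loss in each round is controlled by the minimax risk.

**Step 1: upper bounds.** Pick one time in each series, independently with law $q$. The selected samples are i.i.d. from $P$, and their empirical measure has conditional mean $\hat P$. By Jensen's inequality,
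$$\mathrm{Dev}_N(a)\le\mathrm{Dev}^P_N(a).\tag{4}$$

Let $\mathrm{Rad}^P=\mathbb E\sup_\theta|\frac1N\sum_i\sigma_i(a_\theta(z_i)-Qa_\theta)|$ for i.i.d. $z_i\sim P$, and define $\mathrm{Rad}^Q$ likewise. The standard symmetrization inequalities give $\mathrm{Dev}_N^P\le2\,\mathrm{Rad}^P$ and $\mathrm{Rad}^Q\le2\,\mathrm{Dev}_N^Q$.

Since $P\le\Lambda Q$, the law $Q$ is a mixture in which $P$ has weight $1/\Lambda$. In $\mathrm{Rad}^Q$, average out the signs of the points from the other component, and then average out the component indicators. Jensen's inequality gives $\mathrm{Rad}^Q\ge\mathrm{Rad}^P/\Lambda$.

Hence $\mathrm{Dev}_N\le4\Lambda\,\mathrm{Dev}_N^Q$. Also $P|r_\theta|\le\Lambda Q|r_\theta|$, so $\inf_S\sup_{\mathcal M}B_N(S)\le4\Lambda\Gamma_N$. Both upper bounds follow from (2) and (3).

**Step 2: a prior from duality.** Assume $\Gamma_N>0$, and put $n=8N$ and $\Gamma=\Gamma_n$. By Jensen's inequality $k\,\mathrm{Dev}^Q_k$ is nondecreasing in $k$, so $\Gamma\ge\Gamma_N/8$. Taking $r=L$ shows $\Gamma\le M$.

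Let $\mathcal K$ be the closed convex set of $\mu\in L^2(Q)$ such that
$$|\mu|\le1,\qquad Q\mu=0,\qquad Q\big(\mu(v-v^G)\big)\le\varepsilon\,\mathrm{Lip}(v)\ \text{ for all Lipschitz }v .$$
Since $Q$ is invariant, the series at rest with law $(1+\mu)Q$ belongs to $\mathcal M$ for every $\mu\in\mathcal K$. Write $\|\mu\|_L=\sup_\theta|Q(\mu L_\theta)|$.

Call a random element $\mu$ of $\mathcal K$ *admissible* if
$$\mathbb E\,e^{Q(\mu b)}\le e^{Q(b^2)/n}\qquad\text{for every function }b\text{ with }|b|\le n.\tag{5}$$

**Lemma A.1.** *For every $\eta>0$ there is a symmetric admissible $\mu_0$ with $\mathbb E\|\mu_0\|_L\ge(\Gamma-\eta)/2$.*

*Proof.* Let $\Theta_0$ index a finite $\eta$-net of the losses in $L^1(Q)$. Put $\xi(b)=(\hat Q-Q)b$, where $\hat Q$ is the empirical measure of $n$ draws from $Q$. Define the seminorm
$$\psi(b)=\inf_v\big\{\varepsilon\,\mathrm{Lip}(v)+Q|b-v+v^G|\big\}.$$
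On $L^1(Q)^{\Theta_0}$ define the continuous seminorms
$$p_1(a)=\mathbb E\max_\theta|\xi(a_\theta)|,\qquad p_2(b)=\max_\theta\psi(b_\theta),\qquad p(\ell)=\inf_a\{p_1(a)+p_2(\ell-a)\}.$$
The substitution $u=a-v^G$, $r=L-a-v+v^G$ shows that $p(L)$ is the value of $\Gamma_n$ for the class $\Theta_0$. A splitting of the net extends to $\Theta$ by placing the approximation error in $r$. Hence $p(L)\ge\Gamma-\eta$.

By the Hahn–Banach theorem there are $w_\theta\in L^\infty(Q)$ such that $\Phi(a)=\sum_\theta Q(w_\theta a_\theta)$ satisfies
$$\Phi(L)=p(L),\qquad|\Phi|\le p_1,\qquad|\Phi|\le p_2 .$$

The bound by $p_2$ shows that the numbers $\lambda_\theta=\sup\{Q(w_\theta b):\psi(b)\le1\}$ sum to at most one. Since $\psi(b)\le Q|b|$ and $\psi(v-v^G)\le\varepsilon\,\mathrm{Lip}(v)$,
$$|w_\theta|\le\lambda_\theta,\qquad\big|Q\big(w_\theta(v-v^G)\big)\big|\le\lambda_\theta\,\varepsilon\,\mathrm{Lip}(v).$$

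The bound by $p_1$ gives $Qw_\theta=0$, because $p_1$ vanishes on constants. It also shows that $(\xi(a_\theta))_\theta\mapsto\Phi(a)$ is a well-defined functional of norm at most one on a subspace of $L^1(Q^n;\ell_\infty^{\Theta_0})$. Extending it by Hahn–Banach yields random variables $\gamma_\theta$ with
$$\sum_\theta|\gamma_\theta|\le1,\qquad Q(w_\theta b)=\mathbb E[\gamma_\theta\,\xi(b)].$$

Put $\pi_\theta=\mathbb E|\gamma_\theta|$ and $c_\theta=\pi_\theta+\lambda_\theta$, so that $\sum_\theta c_\theta\le2$. Discard the indices with $\pi_\theta=0$, for which $w_\theta=0$. Let $\mu_0$ equal each of $\pm w_\theta/c_\theta$ with probability $c_\theta/4$, and $0$ otherwise. Then $\mu_0\in\mathcal K$ and
$$\mathbb E\|\mu_0\|_L\ge\tfrac12\sum_\theta Q(w_\theta L_\theta)\ge(\Gamma-\eta)/2 .$$

It remains to check (5). Let $F=\cosh-1$. The map $c\mapsto cF(t/c)$ is nonincreasing, and $F$ is even and convex. Therefore
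$$c_\theta F\Big(\frac{Q(w_\theta b)}{c_\theta}\Big)\le\pi_\theta F\Big(\frac{\mathbb E[\gamma_\theta\xi(b)]}{\pi_\theta}\Big)\le\mathbb E\big[|\gamma_\theta|\,F(\xi(b))\big].$$
Summing over $\theta$ and using symmetry gives $\mathbb Ee^{Q(\mu_0b)}\le\mathbb E\cosh\xi(b)$.

For $|X|\le1$, the inequality $e^X\le1+X+X^2$ gives $\mathbb Ee^{X-\mathbb EX}\le e^{\mathbb EX^2}$. Applying this to the $n$ independent variables $\pm b(z_i)/n$ proves (5). ∎

**Step 3: posterior means contract.**

**Lemma A.2.** *Let $\mu$ be admissible. Given $\mu$, let $Y$ consist of $N$ independent draws from $(1+\mu)Q$. Then $\mu'=\mathbb E[\mu\mid Y]$ is admissible, and $\mathbb EQ(\mu'^2)\le\frac12\mathbb EQ(\mu^2)$.*

*Proof.* Convexity gives $\mu'\in\mathcal K$, and Jensen's inequality gives (5).

For the contraction we use the duality between exponential moments and relative entropy, as in Bobkov & Götze (1999). Let $\mathrm{KL}_Y$ be the divergence of the posterior of $\mu$ from its prior. For fixed $Y$, the Donsker–Varadhan inequality and (5) give
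$$Q(\mu'b)\le\mathrm{KL}_Y+Q(b^2)/n\qquad\text{whenever }|b|\le n .$$
The choice $b=n\mu'/2$ yields $Q(\mu'^2)\le4\,\mathrm{KL}_Y/n$. Finally,
$$\mathbb E\,\mathrm{KL}_Y=I(\mu;Y)\le N\,\mathbb E\,\mathrm{KL}\big((1+\mu)Q\,\|\,Q\big)\le N\,\mathbb EQ(\mu^2),$$
and $4N/n=1/2$. ∎

**Step 4: telescoping.** Starting from $\mu_0$, apply Lemma A.2 repeatedly to obtain $\mu_1,\mu_2,\dots$. In round $j$, the data are drawn afresh from $(1+\mu_j)Q$. Let $k=\lceil2\log_2(8M/\Gamma)\rceil$. By Cauchy–Schwarz,
$$\mathbb E\|\mu_k\|_L\le M2^{-k/2}\le\Gamma/8 .$$

For (a), let $\hat R$ have worst-case expected error $e$, and write $R_\mu(\theta)=Q((1+\mu)L_\theta)$. In round $j$, the function $R_{\mu_{j+1}}$ is the conditional mean of $R_{\mu_j}$ given the data. So $\mathbb E\sup|\hat R-R_{\mu_{j+1}}|\le\mathbb E\sup|\hat R-R_{\mu_j}|\le e$, and
$$\mathbb E\|\mu_j\|_L-\mathbb E\|\mu_{j+1}\|_L\le\mathbb E\|\mu_j-\mu_{j+1}\|_L\le2e .$$
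Summing over $j<k$ and letting $\eta\to0$ gives $2ke\ge3\Gamma/8$.

For (b), the normalization gives $QL_\theta=0$ and $L_{\theta_0}=0$. Put $\Psi(\mu)=\sup_\theta Q(-\mu L_\theta)$. Then
$$0\le\Psi(\mu)\le\|\mu\|_L\le\Psi(\mu)+\Psi(-\mu),$$
so symmetry gives $\mathbb E\Psi(\mu_0)\ge(\Gamma-\eta)/4$. Let $\hat\theta$ have worst-case expected excess risk $e$. Conditioning on the data of round $j$,
$$e\ge\mathbb E\Psi(\mu_j)-\mathbb EQ(-\mu_{j+1}L_{\hat\theta})\ge\mathbb E\Psi(\mu_j)-\mathbb E\Psi(\mu_{j+1}).$$
Summing and letting $\eta\to0$ gives $ke\ge\Gamma/8$.

In both cases $e\ge\Gamma/(8k)$. The theorem follows from $\Gamma\ge\Gamma_N/8$ and $k\le2\log_2(128M/\Gamma_N)$. ∎

### A.3 Upper Bound in Theorem 3.4

Choose a smooth radial function $\phi$ supported in $\mathbb B$, with integral one and vanishing moments of orders $1,\dots,m$. By a Vandermonde system, a linear combination of $m+1$ dilates of a radial bump has these properties.

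Put $h_j=2^{-j}$, $\phi_j=h_j^{-D}\phi(\cdot/h_j)$ for $j\ge0$, and $\phi_{-1}=0$. Convolving in $x$, define
$$\kappa_j=\phi_j+\phi_{j-1},\qquad b_{\theta,j}=(\phi_j-\phi_{j-1})*L_\theta,\qquad L_{\theta,j}=\kappa_j*b_{\theta,j}.$$
Taylor's theorem gives $\|b_{\theta,j}\|_\infty\lesssim h_j^s$. Hence $\|L_{\theta,j}\|_\infty\lesssim h_j^s$ and $\mathrm{Lip}(L_{\theta,j})\lesssim h_j^{s-1}$. The partial sums $\sum_{j\le J}L_{\theta,j}=\phi_J*\phi_J*L_\theta$ converge uniformly to $L_\theta$.

**Lemma A.3.** *For every closed subgroup $H\subseteq O(D)$,*
$$\mathrm{Dev}_N(L_{\cdot,j}^H)\lesssim h_j^s\min\big\{1,\sqrt{K_H(h_j)/N}\big\}.$$

*Proof.* The first bound follows from the sup norm. For the second, (4) lets us assume i.i.d. samples. Define
$$k_{w,y}(x,y')=\mathbf 1\{y'=y\}\int_H\kappa_j(gx-w)\,dg .$$
Then
$$\sup_\theta|(\hat P-P)L_{\theta,j}^H|\lesssim h_j^s\sum_y\int|(\hat P-P)k_{w,y}|\,dw .$$
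Partition $\mathbb B$ into $K=K_H(h_j)$ Borel cells $A_i$, each within distance $h_j$ of an orbit $Hx_i$. The kernel $\kappa_j$ is supported in a ball of radius $2h_j$. So for $x\in A_i$,
$$|k_{w,y}(x,y')|\le e_i(w):=Ch_j^{-D}\int_H\mathbf 1\{|gx_i-w|\le3h_j\}\,dg ,$$
and $\int e_i(w)\,dw\lesssim1$. Bounding each cell's contribution by its standard deviation gives
$$\mathbb E|(\hat P-P)k_{w,y}|\le\sum_ie_i(w)\sqrt{P(A_i\times\{y\})/N}.$$
Integrate in $w$, and apply Cauchy–Schwarz over the $2K$ pairs $(i,y)$. ∎

Let $S_J$ be the splitting with $u_\theta=\sum_{j\le J}L_{\theta,j}$, $v_\theta=\sum_{j>J}L_{\theta,j}$ and $r=0$. Its functions $a_\theta$ are bounded by a constant. Apply Lemma A.3 with the trivial group for $j\le J$ and with $G$ for $j>J$. Summing the geometric series,
$$B_N(S_J)\lesssim\rho_N+N^{-1/2}h_J^{s-D/2}+\varepsilon h_J^{s-1}.\tag{6}$$

Choose $0\le J\le\log_2(2N)$ with $h_J\asymp(1+N\varepsilon^2)^{-1/(D-2)}$. The middle term of (6) is then at most a constant times $h_J^{s-1}(\varepsilon+N^{-1/2})$. Thus
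$$B_N(S_J)\lesssim\rho_N+\varepsilon(1+N\varepsilon^2)^{-\frac{s-1}{D-2}}.$$
For $S_\infty$, which is ERM, Lemma A.3 gives $B_N\lesssim N^{-s/D}$. Take the splitting with the smaller bound and apply Theorem 3.2(a). ∎

The same calculation with $v=L$ shows that data augmentation has cost $\lesssim\rho_N+\varepsilon$.

### A.4 Lower Bound in Theorem 3.4

**The term $\Delta$.** Keep the series constant up to time $T$, with $x$ uniform and $y$ an independent fair sign. At time $T+1$, let $y$ be independent of $x$ with mean $\pm\Delta$. The discrepancy is $\Delta$, and the data do not depend on the sign. The excess risk averaged over the two signs is $\Delta$.

**Two families.** For the other terms we use Assouad's method with series at rest. Fix $h\in(0,1]$ and put $\ell=h/(4(m+1))$. We define random pairs $(U_k,V_k)$, each a point and a unit vector, in two ways.

- *Family A.* Take a maximal set $x_1,\dots,x_K\in\mathbb B$ whose orbits are more than $h$ apart, so $K\ge K_G(h)$. Let $e_k$ be the radial unit vector at $x_k$, pointing outward if $|x_k|\le1/2$ and inward otherwise (any unit vector if $x_k=0$). Set $(U_k,V_k)=(gx_k,ge_k)$ with $g$ Haar distributed.
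- *Family B.* Take a maximal $h$-separated set $x_1,\dots,x_K$ in $\frac12\mathbb B$, so $K\ge(2h)^{-D}$. Let $U_k$ be uniform on the ball of radius $\ell/4$ about $x_k$. Let every $V_k$ be the first coordinate vector.

Let $\pi_{k,i}$ be the law of $U_k+i\ell V_k$ for $0\le i\le m+1$. In each family, the supports of these laws lie in $\mathbb B$ and are at least $\ell/2$ apart. Put
$$\nu_k=2^{-(m+1)}\sum_i(-1)^i\binom{m+1}i\pi_{k,i}.$$
This signed measure has total mass zero, and $|\nu_k|$ is a probability measure.

Let $\lambda=\frac1K\sum_k|\nu_k|$ in Family A, and let $\lambda$ be uniform on $\mathbb B$ in Family B. In both cases $\lambda$ is invariant, and $\lambda\ge\frac{c_0}K\sum_k|\nu_k|$ for a constant $c_0\in(0,1]$. For $\omega\in\{\pm1\}^K$ and $0\le a\le c_0/2$, define
$$P_\omega(dx,y)=\tfrac12\Big[\lambda+\frac{ya}K\sum_k\omega_k\nu_k\Big](dx).$$
Under this law, $R(f)=1-\frac aK\sum_k\omega_k\nu_k(f)$. We need four facts.

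1. For $f\in\mathcal F$ we have $|\nu_k(f)|\le h^s$, because $\nu_k(f)$ is a scaled average of $(m+1)$-th differences of step $\ell$.
2. For each $\omega$, some $f\in\mathcal F$ has $\omega_k\nu_k(f)\ge ch^s$ for all $k$. Indeed, take the function equal to $\omega_k$ within $\ell/8$ of the support of $\pi_{k,0}$ and zero elsewhere. Mollify it at radius $\ell/8$, and multiply by a small constant times $h^s$.
3. In Family A the defect is zero. In Family B, moving mass by at most $h$ between the positive and negative parts of each $\nu_k$ shows that $P_\omega$ is within Wasserstein distance $ah/2$ of the invariant law with $a=0$. Hence $\varepsilon_G(P_\omega)\le ah$.
4. If $\omega$ and $\omega'$ differ only in coordinate $k$, then $\chi^2(P_\omega\|P_{\omega'})\le8a^2/(c_0K)$. This holds because both densities relative to the law with $a=0$ are at least $1/2$, while $t_k=d\nu_k/(K\,d\lambda)$ satisfies $|t_k|\le1/c_0$ and $\lambda|t_k|=1/K$.

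Draw $\omega$ uniformly. Facts 1 and 4 and Pinsker's inequality give $\mathbb E[\omega_k\nu_k(\hat f)]\le Ch^sa\sqrt{N/K}$. With Fact 2,
$$\mathbb E\,\mathcal E(\hat f)\ge ah^s\big(c-Ca\sqrt{N/K}\big).$$

Let $\kappa$ be a small constant. In Family A, take $a=\kappa\min\{1,\sqrt{K/N}\}$. The choices $h=1$ and $h=N^{-1/d}$ together give a lower bound of order $\rho_N$.

In Family B, take $a=\kappa\min\{1,\varepsilon/h,\sqrt{K/N}\}$, which Fact 3 permits. The lower bound has order at least
$$h^s\min\{1,\ \varepsilon/h,\ (Nh^D)^{-1/2}\}.$$
Let $h_*=(1+N\varepsilon^2)^{-1/(D-2)}$.

- If $h_*\ge N^{-1/D}$, take $h=h_*$. The minimum is $\varepsilon/h_*$, which gives $\varepsilon h_*^{s-1}$.
- Otherwise $\varepsilon^2>N^{-2/D}-N^{-1}\gtrsim N^{-2/D}$, and $h=N^{-1/D}$ gives order $N^{-s/D}$.

In both cases the bound is $\gtrsim\beta_N(\varepsilon)$. ∎

### A.5 Proofs of Corollaries 3.5 and 3.6 and Remark 2.1

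**Upper bounds.** The class $\mathcal F$ is closed under $f\mapsto f^G$, and the augmented empirical risk of $f$ equals the empirical risk of $f^G$. So the equivariant estimator also minimizes the augmented risk over $\mathcal F$. By Appendix A.3, both estimators have expected excess risk $\lesssim\rho_N+\varepsilon$. The tolerance $\eta=2$ gives ERM and the bound $N^{-s/D}$.

**Lower bounds.** Theorem 3.4 supplies the term $\rho_N$. For the remaining terms we use series at rest, with $x$ drawn from the uniform law $\lambda$ on $\mathbb B$.

*Augmentation and small tolerance.* Choose a unit vector $e$ orthogonal to the fixed space of $G$. Then $\varphi(x)=\langle e,x\rangle$ satisfies $\varphi^G=0$. Let $\mathbb E[y\mid x]=\pm\varepsilon\varphi(x)$, so the defect is at most $\varepsilon$. The optimal risk is $1-c_1\varepsilon$, where $c_1=\sup_{\mathcal F}\lambda(f\varphi)\in(0,1]$.

The augmented sample has the same law under both signs. So the excess risk of augmentation, averaged over the signs, is $c_1\varepsilon$.

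If $f$ has equivariance error at most $\eta$, then $|\lambda(f\varphi)|=|\lambda((f-f^G)\varphi)|\le\eta$. So for $\eta\le\eta_0:=c_1/2$, the excess risk is at least $c_1\varepsilon/2$.

*Large tolerance.* Let $\eta\ge\eta_0$. Independently of $x$, force $y=1$ with probability $\gamma\le1/4$, and otherwise let $y$ be a fair sign. This law is invariant, and $\mathcal E(f)=\gamma(1-\lambda f)$.

Write $\nu=\frac1N\sum_iy_i\delta_{x_i}=\nu_++\nu_0$ for the forced and unforced parts, and let $\|\nu\|=\sup_{\mathcal F}\nu(f)$. The feasible set contains $\frac{\eta_0}2\mathcal F$, so the estimator satisfies
$$\nu(\hat f)\ge\eta_0\|\nu\|/2.\tag{7}$$

Define $h$ by $(2h)^D=1/(4N)$. Call a sample *good* if it is unforced and no other sample lies within distance $2h$. Each sample is good with probability at least $1/2$. So with probability at least $1/4$, at least a quarter of the samples are good. On this event, disjoint bumps of radius $h$ and signed height $ch^sy_i$ at the good points give $\|\nu_0\|\ge m_0:=ch^s/4$.

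By sign symmetry, with probability at least $1/8$ we have both $\|\nu_0\|\ge m_0$ and $\nu_0(1)\le0$. Set $\gamma=\eta_0m_0/128$. Markov's inequality gives $\nu_+(1)\le\eta_0m_0/8$ with probability at least $15/16$. So with probability at least $1/16$,
$$\|\nu\|\ge m_0/2,\qquad\nu(1)\le\eta_0\|\nu\|/4.\tag{8}$$

Multiplying by a fixed cutoff shows that $f-f(0)$ agrees on $\mathbb B$ with a function of norm at most $C_1|f|_s$, for a constant $C_1\ge1$. Put $\xi=\eta_0/(8C_1)$, and suppose that (8) holds and $\lambda\hat f>1-\xi$. Then $|\hat f|_s<\xi$ and $0\le\hat f(0)\le1$. Hence
$$\nu(\hat f)\le\hat f(0)\nu(1)+C_1\xi\|\nu\|\le\tfrac38\eta_0\|\nu\|,$$
which contradicts (7). Therefore
$$\mathcal E(\hat f)\ge\gamma\xi\gtrsim N^{-s/D}\quad\text{with probability at least }1/16.\tag{9}$$
This proves both corollaries.

**Remark 2.1.** In the last example, take $\eta=2$, uniform $q$ and $\delta=1/20$. The discrepancy is zero and $\mathcal R_T^{sq}\le2/\sqrt T$. So (1) tends to $\sqrt{2\log(40)/N}$ as $T\to\infty$. Since $s/D<1/2$, this contradicts (9) for large $N$. ∎

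### A.6 Proof of Corollary 3.7

Give $O(D)$ the operator norm distance. The next lemma uses the random subproducts of Erdős & Rényi (1965).

**Lemma A.4.** *For $0<\eta\le1/2$ there is a family $\mathcal G$ of closed subgroups of $O(D)$ with $\log|\mathcal G|\le C_D\log^2(1/\eta)$ and the following property. The Haar measure of every closed subgroup is within Wasserstein distance $6\eta$ of the Haar measure of a member of $\mathcal G$.*

*Proof.* Draw $g_1,\dots,g_k$ independently from the Haar measure of $G$. Consider the products $g_1^{b_1}\cdots g_k^{b_k}$ for nonzero $b\in\{0,1\}^k$. Each is Haar distributed. They are also pairwise independent: of two distinct products, one contains a factor that the other lacks, and it is Haar distributed conditionally on all remaining factors.

Partition $O(D)$ into $A\le(C/\eta)^{D^2}$ cells of diameter at most $\eta$. The expected $\ell_1$ distance between the cell frequencies of the products and the Haar masses is at most $\sqrt{A/(2^k-1)}$. This is at most $\eta$ for some $k\le C_D\log(1/\eta)$. Since $O(D)$ has diameter $2$, some realization has empirical measure within $2\eta$ of Haar measure.

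Round each $g_i$ to a fixed $(\eta/k)$-net of $O(D)$. Every product moves by at most $\eta$. At most $(Ck/\eta)^{D^2k}$ empirical measures can arise in this way. For each of them, keep one subgroup whose Haar measure is within $3\eta$, if one exists. ∎

Take $6\eta=1/N$. Let $\mathcal S$ consist of $S_\infty$ and the splittings $S_J$ for $0\le J\le\log_2(2N)$, paired with every group in $\mathcal G$. Then $\log|\mathcal S|\lesssim\log^2N$.

Given $G$, let $G'\in\mathcal G$ be its approximation. For every Lipschitz $v$ we have $\|v^G-v^{G'}\|_\infty\le\mathrm{Lip}(v)/N$. Hence $\varepsilon_{G'}(P)\le\varepsilon_G(P)+1/N$. Since $\mathrm{Lip}(v_\theta)\lesssim1$, replacing $G$ by $G'$ increases the cost of $S_J$ by $O(1/N)$.

By Appendix A.3, $\min_{\mathcal S}B_{N/2}\lesssim\rho_N+\beta_N(\varepsilon)$ for every admissible $G$ and $\varepsilon$. Theorem 3.2(b) completes the proof. ∎
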